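# The worst-case order accuracy of Euclidean representations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The order accuracy of a map from a finite metric space into another is the fraction of comparisons between two distances that it preserves. For spaces of $n\geqslant 3$ points with pairwise different distances, and for every dimension $1\leqslant m\leqslant n$, it is proved that the best accuracy which can always be reached in Euclidean $m$-space is $1/2+\Theta(\sqrt{m/n})$, with absolute constants. For the real line, this replaces Heitzig's bound $3/7-O(1/n)$ by $1/2+\Theta(1/\sqrt n)$. The same estimates hold if only distances with a common end point are compared. The lower bounds come from random maps for which the probabilities of all comparisons are known exactly.

## 1 Introduction

A picture of distance data is useful even if it only tells us, more often than not, which of two distances is the larger one. Such ordinal representations have been studied at least since Shepard [She62]. To preserve *all* comparisons among $n$ points, a Euclidean space of dimension linear in $n$ is needed in general. This was shown by Bilu and Linial [BL05], and by Chatziafratis and Indyk [CI24] for comparisons of distances with a common end point. In smaller dimensions one can still ask for the largest fraction of comparisons that can be preserved. Heitzig [Hei02] called this fraction the *order accuracy*. Using cluster trees and maximal cuts, he proved that a space of $n=2^p$ points can be mapped into the line with accuracy $3/7-O(1/n)$, and he conjectured that $1/2$ is always possible.

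The value $1/2$ is by now a familiar baseline: it is the expected accuracy of independent, continuously distributed positions (see [ACL26]). Slightly more follows from a lemma of Arvanitakis, Chatziafratis, Luo, and Makarychev [ACLM26, Claim 3.3], by which a random projection to the line preserves a comparison of two Euclidean distances of ratio $1+\delta\leqslant 2$ with probability at least $1/2+\delta/5$. Every order of the distances is realized by a simplex with squared edge lengths $2+2r/n$, where $r\in[-1,1]$ is the rescaled rank of the edge, and projecting this simplex gives accuracy $1/2+\Omega(1/n)$. I know of no better guarantee on the line for arbitrary spaces. In the other direction, Arvanitakis, Chatziafratis, and Luo [ACL26] found sparse sets of comparisons that can be satisfied in dimension $D$, but of which only a fraction $1/2+\varepsilon$ can be satisfied when the dimension is a small multiple of $\varepsilon^2D$.

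Here we determine the worst-case excess over $1/2$, up to a constant factor, in all dimensions $m\leqslant n$ at once. It is of order $\sqrt{m/n}$. The main contribution is the lower bound (Theorem 8). It follows from a stronger statement (Theorem 7), which gives a random map that preserves *each* comparison with an advantage exactly proportional to the difference of the two ranks. The matching upper bound (Theorem 9) adapts the arguments of [AAEFY24] and [ACL26] to the set of all comparisons of one metric space. Table 1 gives an overview.

Table 1: Accuracy that can be reached for every $n$-point space with pairwise different distances

| target | accuracy | reference |
|---|---|---|
| line, $n=2^p$ | $\geqslant 3/7-O(1/n)$ | [Hei02] |
| line | $\geqslant 1/2$ | random positions |
| line | $\geqslant 1/2+\Omega(1/n)$ | consequence of [ACLM26] |
| line | $1/2+\Theta(1/\sqrt n)$ | Theorem 10 |
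| Euclidean $m$-space, $m\leqslant n$ | $1/2+\Theta(\sqrt{m/n})$ | Theorem 10 |
| Manhattan plane | $1/2+\Theta(1/\sqrt n)$ | Proposition 12 |

## 2 Order accuracy and ties

Let $\underline X=(X,d)$ be a metric space with $n\geqslant3$ points, and let $\mathcal B(X)$ be the set of its $N=\binom n2$ two-element subsets. These are called *pairs* and written $e=xy$. As in [Hei02], the $N$ distances $d(e)$ are always assumed to be different. Only their order will matter. Every linear order on $\mathcal B(X)$ occurs, since any choice of distances in $[1,2]$ gives a metric.

Euclidean $m$-space is denoted by $\mathbb E_m$, expectation by $\mathbf E$, and probability by $\mathbf P$. For $f:X\to\mathbb E_m$ put

$$|xy|_f:=\|f(x)-f(y)\|\qquad\text{and}\qquad\sigma_f(e,e'):=\operatorname{sgn}\big(|e|_f-|e'|_f\big),$$

where $\operatorname{sgn}0=0$. We call $f$ *generic* if the $N$ lengths $|e|_f$ are different.

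A *comparison* is a set $\{e,e'\}$ of two different pairs. It is *local* if $e$ and $e'$ share a point, and it is *preserved* by $f$ if $\sigma_f(e,e')=\operatorname{sgn}(d(e)-d(e'))$. The *order accuracy* $\alpha(f)$ is the fraction of all comparisons that $f$ preserves. The *local order accuracy* $\alpha^{\rm loc}(f)$, also known as triplet accuracy, is the fraction of the local ones that $f$ preserves. Their maxima over all $f:X\to\mathbb E_m$ are denoted by $\alpha_m(\underline X)$ and $\alpha_m^{\rm loc}(\underline X)$.

Our constructions will produce many equal lengths. Such ties can be broken fairly.

**Lemma 1** *For every $f:X\to\mathbb E_m$ there is a random generic map $g:X\to\mathbb E_m$ with $\mathbf E\,\sigma_g(e,e')=\sigma_f(e,e')$ for all $e\neq e'$.*

*Proof.* Let $G(x)$, $x\in X$, be independent standard Gaussian vectors, and put $g_\varepsilon:=f+\varepsilon G$ for $\varepsilon>0$. This map is almost surely generic, since the difference of two squared lengths is a non-zero polynomial in the coordinates. If $|e|_f\ne|e'|_f$, then $\mathbf E\,\sigma_{g_\varepsilon}(e,e')\to\sigma_f(e,e')$ as $\varepsilon\to0$.

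Suppose that $|e|_f=|e'|_f$. Write $e=xy$ and $e'=zw$, with $x=z$ if the pairs meet. Put $v:=f(y)-f(x)$ and $v':=f(w)-f(z)$, and let $\xi,\xi'$ be the corresponding differences of $G$. Some orthogonal map $Q$ exchanges $v$ and $v'$, and $(Q\xi,Q\xi')$ is distributed like $(\xi',\xi)$. Hence

$$\big(\|v+\varepsilon\xi\|,\|v'+\varepsilon\xi'\|\big)=\big(\|v'+\varepsilon Q\xi\|,\|v+\varepsilon Q\xi'\|\big)$$

is distributed like $(\|v'+\varepsilon\xi'\|,\|v+\varepsilon\xi\|)$, so that $\mathbf E\,\sigma_{g_\varepsilon}(e,e')=0$.

Thus $\sigma_f$ is a limit of convex combinations of functions $\sigma_g$ with $g$ generic. There are only finitely many such functions, so $\sigma_f$ is itself such a combination. □

In particular, $\alpha_m(\underline X)$ and $\alpha^{\rm loc}_m(\underline X)$ are attained by generic maps, and they would not change if a tie were counted as half a success.

We say that a random map $f$ has *bias* $r:\mathcal B(X)\to\mathbb R$ if

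$$\mathbf E\,\sigma_f(e,e')=r(e)-r(e')\qquad\text{for all }e\ne e'.$$

By Lemma 1, applied to each of the finitely many values of $\sigma_f$, there is then also a random generic map with bias $r$. For an integer $q\geqslant1$, a function $r$ is called *$q$-small* if

$$|r(e)|\leqslant1\ \text{ for all }e\in\mathcal B(X)\qquad\text{and}\qquad\sum_{y\ne x}r(xy)^2\leqslant q\ \text{ for all }x\in X.$$

The next two sections show that a fixed multiple of any $m$-small function is the bias of a random map into $\mathbb E_m$.

## 3 Random representations in five or more dimensions

We first encode $r$ by inner products that take only the values $\pm1$. The lemma is a variant of the "unbalancing lights" argument [AS16, Section 2.5]. The majority vote used there is replaced by a sine, in the spirit of the Riesz products of [SZ47], so that the expectations can be prescribed exactly. Let $b_1,\dots,b_q$ be the standard basis of $\mathbb R^q$.

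**Lemma 2** *If $r$ is $q$-small, there are random vectors $u_x\in\{\pm1\}^q$ and $v_x\in\{\pm b_1,\dots,\pm b_q\}$, $x\in X$, such that $\mathbf E\langle u_x,v_y\rangle=r(xy)/3$ whenever $x\ne y$.*

*Proof.* For $x\neq y$ put

$$p_{x,y}:=\prod_{z\ne x,y}\Big(1-\frac{1-\cos r(xz)}q\Big)\qquad\text{and}\qquad\theta_{x,y}:=\frac{r(xy)}{3p_{x,y}\sin r(xy)},$$

with $\theta_{x,y}:=0$ if $r(xy)=0$. From $0\leqslant1-\cos t\leqslant t^2/2$ we get $p_{x,y}\geqslant1-\sum_{z\neq x}r(xz)^2/(2q)\geqslant1/2$. As $(\sin t)/t\geqslant5/6$ for $0<|t|\leqslant1$, it follows that $0\leqslant\theta_{x,y}\leqslant4/5$.

Choose each $v_x$ uniformly among its $2q$ possible values, and choose signs $\eta_{x,y}\in\{\pm1\}$ with mean $\theta_{x,y}$, all independently. Given these, let the $j$-th coordinate $u_x(j)$ be a random sign with mean

$$\sin\Big(\sum_{z\ne x}\eta_{x,z}\,r(xz)\,v_z(j)\Big).$$

Fix $x\ne y$ and condition on $v_y=sb_j$, where $s=\pm1$. The argument of the sine is then $s\eta_{x,y}r(xy)+W$, where $W$ is independent of $\eta_{x,y}$ and is a sum of independent symmetric terms, one for each $z\ne x,y$. The term for $z$ is $\pm r(xz)$ with probability $1/q$ and zero otherwise. Therefore $\mathbf E\sin W=0$ and $\mathbf E\cos W=p_{x,y}$. The conditional mean of $\langle u_x,v_y\rangle=s\,u_x(j)$ is thus $\theta_{x,y}\,p_{x,y}\sin r(xy)=r(xy)/3$. □

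The distances among the $u_x$ also depend on $r$, and they may work against us. We mask them with four more coordinates, using Lenz's configuration of two orthogonal circles (see [Erd60]).

**Proposition 3** *If $r$ is $q$-small, there is a random map $f:X\to\mathbb E_{q+4}$ with bias $r/24$.*

*Proof.* Take $u_x,v_x$ from Lemma 2. Independently of these, split $X$ into $A$ and $B$ by independent fair coins, and choose independent uniform angles $\varphi_x\in[0,1]$. Put

$$\begin{aligned}h(x)&:=(\cos\varphi_x,\sin\varphi_x,0,0),&f(x)&:=(h(x),\ \varepsilon u_x)&&\text{for }x\in A,\\h(y)&:=(0,0,\cos\varphi_y,\sin\varphi_y),&f(y)&:=(h(y),-\varepsilon v_y)&&\text{for }y\in B.\end{aligned}$$

Here $\varepsilon>0$ depends on $h$ and is so small that $|e|_h<|e'|_h$ always implies $|e|_f<|e'|_f$.

Call a pair *crossing* if it meets both $A$ and $B$. Under $h$, all crossing pairs have length $\sqrt2$. The other pairs have lengths at most $1$, which are almost surely all different. For a crossing pair $e=xy$ with $x\in A$, put $Y_e:=\langle u_x,v_y\rangle\in\{\pm1\}$. Then $|e|_f^2=2+\varepsilon^2(q+1+2Y_e)$. Hence, almost surely,

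$$\sigma_f(e,e')=\sigma_h(e,e')+\begin{cases}(Y_e-Y_{e'})/2&\text{if $e$ and $e'$ are both crossing,}\\0&\text{otherwise.}\end{cases}$$

The points $h(x)$ are independent and identically distributed, and some permutation of $X$ exchanges $e$ and $e'$, so $\mathbf E\,\sigma_h(e,e')=0$. Whether or not $e$ and $e'$ meet, they are both crossing with probability $1/4$. Given $h$, the mean of $Y_e$ is $r(e)/3$ for each crossing pair $e$. Altogether, $\mathbf E\,\sigma_f(e,e')=(r(e)-r(e'))/24$. □

## 4 Random representations on the line

On the line there is no room for masking coordinates, and a simple cut of $X$ will not do. Indeed, let $X$ consist of two equal halves, with the long distances *inside* the halves. Any cut separates a fraction of the pairs inside the halves that exceeds the corresponding fraction between the halves by at most $O(1/n)$. We therefore need a way to place two classes of points on the line so that points of the same class tend to be *farther* apart than points of different classes.

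All measures in this section are finitely supported signed measures on $\mathbb R$. Define the multilinear forms

$$\begin{aligned}S(\lambda_1,\lambda_2,\lambda_3,\lambda_4)&:=\sum_{a,b,a',b'}\lambda_1(a)\lambda_2(b)\lambda_3(a')\lambda_4(b')\operatorname{sgn}\big(|a-b|-|a'-b'|\big),\\T(\lambda_1,\lambda_2,\lambda_3)&:=\sum_{a,b,b'}\lambda_1(a)\lambda_2(b)\lambda_3(b')\operatorname{sgn}\big(|a-b|-|a-b'|\big).\end{aligned}$$

For a probability measure $\mu$ and a measure $\nu$ of total mass zero, put

$$K(\mu,\nu):=\big(S(\nu,\nu,\mu,\mu),\ T(\nu,\nu,\mu)\big)\in\mathbb R^2.$$

We call $(\mu,\nu)$ a *pattern* if moreover $|\nu(a)|\leqslant\mu(a)$ for all $a$. Then $\mu+\nu$ and $\mu-\nu$ are probability measures, one for each class.

**Lemma 4** *Let $(\mu,\nu)$ be a pattern with $K(\mu,\nu)=(\kappa,\kappa')$. Let $t\in\{\pm1\}^X$, and write $t_{xy}:=t_xt_y$. Choose a fair sign $s$, and then choose the points $f(x)$ independently with laws $\mu+st_x\nu$. Then, for $e\neq e'$,*

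$$\mathbf E\,\sigma_f(e,e')=\begin{cases}\kappa\,(t_e-t_{e'})&\text{if }e\cap e'=\emptyset,\\\kappa'\,(t_e-t_{e'})&\text{otherwise.}\end{cases}$$

*Proof.* For disjoint pairs $xy$ and $zw$, the expectation given $s$ is

$$S(\mu+st_x\nu,\ \mu+st_y\nu,\ \mu+st_z\nu,\ \mu+st_w\nu).$$

Expand this. Averaging over $s$ removes the terms with an odd number of entries $\nu$. The form $S$ is symmetric in its first two arguments and in its last two, and it changes sign when these two blocks are exchanged. So $S(\mu,\mu,\mu,\mu)$, $S(\nu,\nu,\nu,\nu)$, and the four terms with one $\nu$ in each block vanish. What remains is

$$t_{xy}S(\nu,\nu,\mu,\mu)+t_{zw}S(\mu,\mu,\nu,\nu)=\kappa\,(t_{xy}-t_{zw}).$$

For pairs $xy$ and $xz$, expand $T(\mu+st_x\nu,\mu+st_y\nu,\mu+st_z\nu)$ in the same way. Since $T$ is antisymmetric in its last two arguments, $T(\mu,\mu,\mu)=T(\mu,\nu,\nu)=0$ and $T(\nu,\mu,\nu)=-\kappa'$. This leaves $\kappa'(t_{xy}-t_{xz})$. □

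The decisive fact is that, by mixing patterns, both coefficients can be made equal and can be given either sign.

**Lemma 5** *There are a constant $\gamma>0$ and two probability distributions $P_{+1}$ and $P_{-1}$ on a set of three patterns such that the mean of $K$ under $P_\omega$ is $(\omega\gamma,\omega\gamma)$.*

*Proof.* We first disregard the condition $|\nu|\leqslant\mu$ and compute three examples. As $\nu$ has mass zero, a constant may be subtracted from any function of $(a,b)$ that is summed against $\nu(a)\nu(b)$.

(i) Let $\mu$ be uniform on $\{0,1\}$, and let $\nu(0)=1$, $\nu(1)=-1$. In both $S$ and $T$, the $\mu$-average of the sign is $-1/2$ for $a=b$ and $1/2$ for $a\ne b$. Hence $K=(-2,-2)$.

(ii) Let $\mu$ be the point mass at $0$, and let $\nu$ have the values $1,-1,1,-1$ at $2,3,5,7$. The sign in $S$ is $0$ for $a=b$ and $1$ otherwise, which gives $-\sum_a\nu(a)^2=-4$. The sign in $T$ is $1$ if $b>2a$, that is, for $(a,b)=(2,5),(2,7),(3,7)$, and it is $-1$ otherwise. This gives $2(1-1+1)=2$. Hence $K=(-4,2)$.

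(iii) Let $\mu$ be uniform on $\{20,\,21.5\}$, and let $\nu(a)=(-1)^a$ for $a=1,\dots,6$. The sign in $T$ is constantly $-1$, which gives $0$. In $S$, the $\mu$-average of the sign is $-1/2$ for $a=b$, it is $0$ for $|a-b|=1$, and it is $1$ otherwise. After subtracting $1$, the six terms with $a=b$ contribute $-3/2$ each, and the ten terms with $|a-b|=1$ contribute $1$ each. Hence $K=(1,0)$.

These three vectors span $\mathbb R^2$, and

$$(-2,-2)+(-4,2)+6\,(1,0)=(0,0).$$

So the origin is an interior point of their convex hull. This property survives small perturbations of the vectors, and also the multiplication of each by a positive number.

For each of the examples, put $\ell:=\sum_a|\nu(a)|$ and

$$\mu_\delta:=(1-\delta)\mu+\delta|\nu|/\ell,\qquad\nu_\delta:=\delta\nu/\ell\qquad(0<\delta<1).$$

Then $(\mu_\delta,\nu_\delta)$ is a pattern, and $(\ell/\delta)^2K(\mu_\delta,\nu_\delta)=K(\mu_\delta,\nu)\to K(\mu,\nu)$ as $\delta\to0$. For a small fixed $\delta$, the convex hull of the three vectors $K(\mu_\delta,\nu_\delta)$ therefore contains a neighbourhood of the origin, and in particular two points $\pm(\gamma,\gamma)$ with $\gamma>0$. □

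**Proposition 6** *If $r$ is $1$-small, there is a random map $f:X\to\mathbb E_1$ with bias $\gamma r/6$.*

*Proof.* Lemma 2 with $q=1$ gives random signs $u_x,v_x$ with $\mathbf E\,u_xv_y=r(xy)/3$ for $x\ne y$. Independently, choose a fair sign $\omega$, and split $X$ into $A$ and $B$ by independent fair coins. Put

$$t_x:=\omega u_x\ \text{ for }x\in A,\qquad t_y:=v_y\ \text{ for }y\in B.$$

Fix the split. If $e$ lies within $A$ or within $B$, then $t_e$ is independent of $\omega$, so $\omega t_e$ has mean zero. If $e=xy$ with $x\in A$ and $y\in B$, then $\omega t_e=u_xv_y$ has mean $r(e)/3$. Averaging over the split gives $\mathbf E\,\omega t_e=r(e)/6$.

Given $\omega$ and $t$, draw a pattern from $P_\omega$ and construct $f$ as in Lemma 4. For every comparison, local or not, the conditional mean of $\sigma_f(e,e')$ given $\omega$ and $t$ is $\omega\gamma(t_e-t_{e'})$. Its expectation is $\gamma(r(e)-r(e'))/6$. □

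## 5 Lower bounds for accuracy

The two constructions combine into a statement in which the number of points does not appear.

**Theorem 7** *There is an absolute constant $c_0>0$ with the following property. For every $m\geqslant1$ and every $m$-small function $r$ on $\mathcal B(X)$, there is a random generic map $f:X\to\mathbb E_m$ such that*

$$\mathbf P\big(|e|_f>|e'|_f\big)=\frac12+c_0\big(r(e)-r(e')\big)\qquad\text{for all }e\ne e'.$$

*Proof.* If $m\leqslant4$, then $r/2$ is $1$-small, and Proposition 6 gives a map into $\mathbb E_1\subseteq\mathbb E_m$ with bias $\gamma r/12$. If $m\geqslant5$, then $r/\sqrt5$ is $(m-4)$-small, and Proposition 3 gives the bias $r/(24\sqrt5)$. Put $2c_0:=\min\{\gamma/12,\,1/(24\sqrt5)\}$. Replacing the map by a constant map with a suitable probability, we obtain the bias $2c_0r$ in both cases. By Lemma 1 we may take $f$ generic, and then $\mathbf P(|e|_f>|e'|_f)=(1+\mathbf E\,\sigma_f(e,e'))/2$. □

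**Theorem 8** *There is an absolute constant $c>0$ such that, for every metric space $\underline X$ of $n\geqslant3$ points with pairwise different distances and all $1\leqslant m\leqslant n$,*

$$\alpha_m(\underline X)\geqslant\frac12+c\sqrt{\frac mn}\qquad\text{and}\qquad\alpha^{\rm loc}_m(\underline X)\geqslant\frac12+c\sqrt{\frac mn}.$$

*Proof.* Let $\rho(e)\in\{1,\dots,N\}$ be the rank of $d(e)$ in increasing order. The function

$$r(e):=\sqrt{m/n}\,\big(2\rho(e)/N-1\big)$$

is $m$-small. The random map of Theorem 7 preserves the comparison $\{e,e'\}$ with probability

$$\frac12+2c_0\sqrt{\frac mn}\cdot\frac{|\rho(e)-\rho(e')|}N.$$

The mean of the gap $|\rho(e)-\rho(e')|$ over all comparisons is $(N+1)/3$.

Let $L$ be the mean gap over the local comparisons. If $n\geqslant 4$, choose two disjoint pairs $e,e'$ uniformly at random, and let $e''$ join a random point of $e$ to a random point of $e'$. By symmetry, each of $\{e,e''\}$ and $\{e'',e'\}$ is a uniformly distributed local comparison. By the triangle inequality, the mean gap over the non-local comparisons is therefore at most $2L$. It follows that $(N+1)/3\leqslant2L$. This also holds for $n=3$, where all comparisons are local.

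Both mean gaps are thus at least $N/6$, so $\mathbf E\,\alpha(f)$ and $\mathbf E\,\alpha^{\rm loc}(f)$ are at least $1/2+(c_0/3)\sqrt{m/n}$. □

For $5\leqslant m\leqslant n$, the same computation with Proposition 3 in place of Theorem 7 gives the explicit bound $\alpha_m(\underline X)\geqslant\frac12+\frac1{72}\sqrt{(m-4)/n}$.

## 6 Upper bounds for accuracy, and the worst case

We now show that, for most orders, Theorem 8 can only be improved in its constant. The *VC-dimension* of a set $H\subseteq\{\pm1\}^k$ is the largest size of a set of coordinates on which the members of $H$ take all possible sign patterns. Three known results will be used.

(a) Warren [War68]: if $V\geqslant v\geqslant 2$, then $V$ real polynomials of degree at most two in $v$ variables have at most $(8\mathrm eV/v)^v$ sign vectors without zeros.

(b) Dudley's chaining bound (see [Ver18, Section 8.3]): if a non-empty $H\subseteq\{\pm1\}^k$ has VC-dimension at most $V\geqslant1$, and $s_1,\dots,s_k$ are independent fair signs, then $\mathbf E\max_{h\in H}\sum_is_ih_i\leqslant C_1\sqrt{Vk}$, where $C_1$ is absolute.

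(c) McDiarmid [McD89]: if $Z$ is a function of $N$ independent variables, and a change of any one of them changes $Z$ by at most $\beta$, then $\mathbf P(Z\geqslant\mathbf EZ+\lambda)\leqslant\exp(-2\lambda^2/(N\beta^2))$ for $\lambda>0$.

The use of (a) below is that of [AAEFY24], and (b) is used as in [ACLM26]. The comparisons of a random linear order are not independent, and we deal with this by Hoeffding's averaging device [Hoe63].

**Theorem 9** *There is an absolute constant $C$ with the following property. Let $n\geqslant3$ and $1\leqslant m\leqslant n$, and let the order of the distances of $\underline X$ be uniformly random. Then, with probability at least $1-2\exp(-m(n-1))$, both $\alpha_m(\underline X)$ and $\alpha_m^{\rm loc}(\underline X)$ are at most $1/2+C\sqrt{m/n}$.*

*Proof.* Let the $d(e)$ be independent and uniform in $[1,2]$, and let $Z$ be either $\alpha_m(\underline X)$ or $\alpha_m^{\rm loc}(\underline X)$.

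Take $X=\{0,\dots,n-1\}$. For each $x$, group the pairs $xy$ with $y<x$ two by two, leaving out at most one. This gives local comparisons $\{e_i,e_i'\}$, $i=1,\dots,k$, whose $2k$ pairs are all different, where

$$k=\sum_{x<n}\lfloor x/2\rfloor\geqslant n(n-2)/4\geqslant n^2/12.$$

If $Z=\alpha_m(\underline X)$, let $\pi$ be a uniformly random permutation of $\mathcal B(X)$. In the local case, let $\pi$ be induced by a uniformly random permutation of $X$. In either case, each $\{\pi e_i,\pi e_i'\}$ is uniformly distributed over the comparisons that are counted. So the accuracy in question of a generic map $f$ equals

$$\frac12+\mathbf E_\pi\,\frac1{2k}\sum_{i=1}^ks_i^\pi\,\sigma_f(\pi e_i,\pi e_i'),\qquad\text{where }s_i^\pi:=\operatorname{sgn}\big(d(\pi e_i)-d(\pi e_i')\big).$$

Let $H_\pi\subseteq\{\pm1\}^k$ be the set of the vectors $(\sigma_f(\pi e_i,\pi e_i'))_i$ for generic $f:X\to\mathbb E_m$. Since $Z$ is attained by a generic map,

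$$Z\leqslant\frac12+\mathbf E_\pi\,\frac1{2k}\max_{h\in H_\pi}\sum_{i=1}^ks_i^\pi h_i.\tag{$\star$}$$

Fix $\pi$. The $s_i^\pi$ are independent fair signs, because they involve disjoint sets of distances. Each coordinate of a member of $H_\pi$ is the sign of a quadratic polynomial in the $mn$ coordinates of $f$. If $H_\pi$ has VC-dimension $\tau mn$ with $\tau\geqslant1$, then (a) gives $2^\tau\leqslant8\mathrm e\tau$, and hence $\tau<8$. Now (b) and $(\star)$ yield

$$\mathbf EZ\leqslant\frac12+\frac{C_1}2\sqrt{\frac{8mn}k}\leqslant\frac12+5C_1\sqrt{\frac mn}.$$

Each pair belongs to a fraction $2/N$ of all comparisons, and to the same fraction of the local ones. So (c) applies with $\beta=2/N$. For $\lambda=2\sqrt{m/n}$ its bound is $\exp(-2mN/n)=\exp(-m(n-1))$. Adding the two exceptional probabilities proves the claim with $C:=5C_1+2$. □

The probability in Theorem 9 is positive for all $n\geqslant3$. Together with Theorem 8, this proves our main result.

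**Theorem 10** *There are absolute constants $c,C>0$ such that, for all $n\geqslant3$ and $1\leqslant m\leqslant n$,*

$$\frac12+c\sqrt{\frac mn}\ \leqslant\ \min_{\underline X}\ \max_{f:X\to\mathbb E_m}\alpha(f)\ \leqslant\ \frac12+C\sqrt{\frac mn},$$

*where $\underline X$ runs over the $n$-point metric spaces with pairwise different distances. The same holds for $\alpha^{\rm loc}$.*

**Corollary 11** *For $0<\varepsilon\leqslant1/2$, the least $m\geqslant1$ such that each of these spaces can be mapped into $\mathbb E_m$ with accuracy at least $1/2+\varepsilon$ is $\Theta(1+\varepsilon^2n)$, with absolute constants. The same holds for local accuracy.*

*Proof.* Accuracy $1$ is possible in $\mathbb E_{n-1}$, by slightly perturbing the edge lengths of a regular simplex. So the least $m$ is below $n$, and Theorem 10 shows that it is at least $\varepsilon^2n/C^2$. The dimension $\lceil\varepsilon^2n/c^2\rceil$ suffices, by Theorem 10 if it is at most $n$, and by the simplex otherwise. □

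Heitzig also considered the plane $\mathbb M_2$ with the Manhattan distance.

**Proposition 12** *For $n$-point spaces with pairwise different distances, $n\geqslant 3$, the best accuracy that can always be reached in $\mathbb M_2$ is $1/2+\Theta(1/\sqrt n)$. The same holds for local accuracy.*

*Proof.* The lower bound follows from Theorem 8, since $\mathbb M_2$ contains $\mathbb E_1$.

For the upper bound, follow the proof of Theorem 9, but form $H_\pi$ from all maps $f:X\to\mathbb M_2$, recording a tie as $-1$. A preserved comparison still has $h_i=s_i^\pi$, so $(\star)$ remains valid. A Manhattan length is the maximum of four linear forms in the $v=2n$ coordinates of $f$. Each $h_i$ is therefore determined by the signs of sixteen linear forms.

By the usual count of faces of a hyperplane arrangement, $M\geqslant v$ linear forms in $v$ variables have at most $\sum_{j\leqslant v}2^j\binom Mj\leqslant(2\mathrm eM/v)^v$ sign vectors, zeros allowed. If $H_\pi$ has VC-dimension $\tau v$ with $\tau\geqslant1$, this gives $2^\tau\leqslant32\mathrm e\tau$, so $\tau<10$. By (b) and $(\star)$, the best accuracy for a random order has mean at most $1/2+O(1/\sqrt n)$. □

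No attempt has been made to optimize the constants, and the arguments above leave the following open.

**Problem 13** *For fixed $m$, does $\sqrt n\,\big(\min_{\underline X}\alpha_m(\underline X)-1/2\big)$ converge as $n\to\infty$, and if so, to what limit?*
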